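# BLIND SEPARATION OF LOCALLY DOMINANT NON-NEGATIVE SOURCES UNDER ADVERSARIAL $\ell_1$ NOISE: OPTIMAL DIMENSION-FREE ERROR BY LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convex analysis criterion of Chan, Ma, Chi and Wang separates dependent non-negative sources exactly when there is no noise. This paper determines how accurately such sources can be separated when an adversary alters the data, and attains that accuracy in polynomial time. Each source is assumed to have at least a fraction $p$ of its mass at samples where it alone is active. The mixing matrix is non-negative, with an $\ell_1$-type condition number at most $\kappa$. Both bounds are known.

If the noise is a fraction $\epsilon$ of the total mass and the number of sources is given, one linear program followed by clustering achieves mass-weighted error $O(\frac{\kappa\epsilon}{p}\min\{\kappa,1/p\})$. If each observation has relative noise at most a known $\epsilon\le p/(1000\kappa)$, the number of sources is found and every source is recovered with error $O(\kappa\epsilon/p)$. Neither bound depends on the numbers of sources, observations or samples. For $\kappa\ge5$ and $p\le1/4$, both are optimal among such bounds, up to absolute constants.

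***Index Terms***— Blind separation, Non-negative sources, Convex analysis, Adversarial noise, Minimax error

## 1. INTRODUCTION

Blind source separation (BSS) of non-negative signals arises in biomedical imaging, spectral unmixing and text analysis, where the sources are seldom independent. Chan, Ma, Chi and Wang [1], [2] replaced independence by *local dominance*: each source is the only active one at some sample. They showed that the sources are then the extreme points of the non-negative part of the affine hull of the observations. The same hypothesis appears as separability in matrix factorization [3] and as anchor words in topic modeling [4]. A close relative is used to demix probability distributions [5].

The criterion of [1] assumes exact data. Much of the later theory controls the noise *at each sample*, including the methods of Arora *et al.* [6] and Gillis and Vavasis [7], and the self-dictionary programs [8]–[10]. Some variants admit outliers in a suitable geometric position. The bound in [6] is already independent of the problem size. However, noise of very small total mass can violate a per-sample bound and create many false extreme points. Heavier noise is allowed in [11], [12], which also require a leading source in each observation and some nearly pure observations. The method of [13] tolerates adversarial noise, given a warm start and a random source model.

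This paper bounds only the $\ell_1$ mass of the noise, either in total or for each observation. We formulate a new criterion that searches for a non-negative approximate projection of the data, and whose solutions concentrate near the sources. To our knowledge, it gives the first polynomial-time guarantees under such noise that are independent of the problem size and require only dominance and conditioning. We also prove matching lower bounds. The two noise models turn out to have different optimal rates.

## 2. SYSTEM MODEL

Consider $N$ sources and $M$ observations of length $L$, related by

$$X=AS+E. \tag{1}$$

Signals are row vectors. The rows of $X$, $S$ and $E$ are the observations $x_i$, the sources $s_j$ and the noise signals $e_i$, and rows of other matrices are named likewise. For a vector or a matrix, $\|\cdot\|$ is the sum of the absolute values of its entries. The noise may depend arbitrarily on $A$ and $S$. We always assume the following.

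**(A1)** (Non-negativity) $A\ge0$, $S\ge0$, and $\|s_j\|=1$ for all $j$.

**(A2)** (Dominance with mass $p>0$) Let $D_j$ be the set of samples where $s_j$ is positive and all other sources vanish. Then $p_j:=\sum_{n\in D_j}s_j[n]\ge p$ for all $j$.

The noise and the conditioning are described in one of two ways.

**(A3)** (Total noise) $\|A\|=1$ and $\|E\|\le\epsilon$. With $\mu_j=\sum_i a_{ij}$, there is a matrix $B$ such that

$$BA=I,\qquad \sum_j\mu_j|b_{ji}|\le\kappa\quad\text{for all }i.$$

**(A4)** (Noise per observation) Each row of $A$ sums to one, and $\|e_i\|\le\epsilon$ for all $i$. There is a matrix $B$ such that

$$BA=I,\qquad \|b_j\|\le\kappa\quad\text{for all }j.$$

(A2) is the dominance assumption of [1] with its strength recorded. The mass of such sets is also used in [11]. Outside these sets the sources may overlap in any way.

Under (A3), $\mu_j$ is the share of source $j$ in the data. The adversary can destroy whole samples, observations or sources, so only an average guarantee is possible. Under (A4), we can ask to recover every source.

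In both cases $\kappa\ge1$, and $\kappa$ need not grow with $N$. For example, if $A=(1-c)I+cA'$ with $A'$ row-stochastic and $c<1/2$, then (A4) allows $\kappa=1/(1-2c)$.

The methods know $p$ and $\kappa$, but not $B$, $\mu$ or the sets $D_j$. We take $X\ge0$, since clipping negative entries does not increase the noise. Write

$$\delta=\frac{\kappa\epsilon}{p},\qquad \rho=\delta\min\{\kappa,1/p\},\qquad\text{so that}\qquad \frac{\epsilon}{p}\le\delta\le\rho. \tag{2}$$

Under (A3), the error of an estimate $(\hat A,\hat S)$ is the transport distance

$$\operatorname{err}=\min_{\Pi}\Big\{\|\hat A-A\Pi\|+\sum_{j,k}\mu_j\Pi_{jk}\|s_j-\hat s_k\|\Big\}, \tag{3}$$

where $\Pi$ ranges over row-stochastic matrices. The matrix $\Pi$ accounts for relabeling, and charges for merging sources according to their distance. In particular, $\sum_j\mu_j\min_k\|s_j-\hat s_k\|\le\operatorname{err}$.

## 3. NEW BSS CRITERION BY NON-NEGATIVE PROJECTIONS

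This section restates local dominance in terms of a projection, and then turns the search for that projection into a linear program.

### 3.1. Some Basic Concepts

Define $F\in\mathbb R^{L\times N}$ by $F_{nj}=1/p_j$ for $n\in D_j$, and $F_{nj}=0$ otherwise. The sets $D_j$ are disjoint, so

$$F\ge0,\qquad SF=I,\qquad \|vF\|\le\|v\|/p\quad\text{for all }v. \tag{4}$$

Thus $FS$ is a non-negative projection onto the span of the sources, and each of its nonzero rows is a multiple of one source. The connection between non-negative projections and subspaces whose non-negative part is a simplicial cone is classical [14].

### 3.2. Stability of the Signal Cone

Let $\operatorname{dist}(w)=\min_u\|w-uS\|$. The following is a quantitative form of [1, Lemma 2].

**Lemma 1.** *Suppose that (A1) and (A2) hold. If $w\ge0$, then $wF\ge0$ and*

$$\|w-wFS\|\le 2\operatorname{dist}(w)/p.$$

All proofs are given in Section 7. By Lemma 1, a non-negative signal near the source span is near the cone generated by the sources. This alone does not separate them. A convex set close to a simplex can have many extreme points that are far from every vertex of the simplex.

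### 3.3. Approximate Projections and Stable Blind Separation

To locate the true vertices, we ask for a matrix $W\ge0$ with two properties: its rows lie near the span of the observations, and $XW\approx X$. The second property gives $s_jW\approx s_j$, which writes $s_j$ as a non-negative combination of rows of $W$. Since $s_j$ is extreme, most of the rows used must be nearly proportional to it.

The constraint $XW\approx X$ is taken from self-dictionary methods [8], [9]. The condition on the rows comes from the geometry of [1].

Let $\pi_n=\sum_i x_i[n]$. Consider the following problem in $t\in\mathbb R$, $W\in\mathbb R_+^{L\times L}$, $G\in\mathbb R^{L\times M}$, $r\in\mathbb R_+^L$ and $h\in\mathbb R^M$:

$$
\begin{aligned}
\text{minimize}\quad &t\\
\text{subject to}\quad
&\|w_n\|\le 1/p\quad\text{for all }n,\\
&\textstyle\sum_n\pi_n|g_{ni}|\le2\kappa\quad\text{for all }i, &&\textstyle\sum_n\pi_n\|w_n-g_nX\|\le2\kappa t,\\
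&\textstyle\sum_i|(XW-X)_{in}|\le r[n]\quad\text{for all }n, &&\|r\|\le2t/p,\\
&|h_i|\le\kappa\quad\text{for all }i, &&\|r-hX\|\le2\kappa t.
\end{aligned}\tag{5}
$$

This is a linear program with $O(L^2+LM)$ variables and constraints. It uses neither $N$ nor $\epsilon$. The bound on $G$ prevents a few corrupted observations from influencing much of the solution. The last line prevents the residual from concentrating on the unknown sets $D_j$.

**Lemma 2.** *Suppose that (A1) to (A3) hold. Then (5) is feasible with $t=\epsilon$.*

Combining the two lemmas gives the criterion.

**Theorem 1. (Stable BSS criterion)** *Suppose that (A1) to (A3) hold. Take any optimal solution of (5), and put $\lambda_n=\|w_n\|$. Then*

$$\sum_{j,n}\mu_js_j[n]\,\|w_n-\lambda_ns_j\|\le72\rho, \tag{6}$$

$$\sum_j\mu_j\Big|\sum_ns_j[n]\lambda_n-1\Big|\le4\rho. \tag{7}$$

Inequality (6) says that, on weighted average, the normalized rows of $W$ are close to individual sources. Inequality (7) says that the sources receive nearly their correct weights.

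## 4. BSS METHODS BASED ON THE NEW CRITERION

We treat the two noise models in turn. In both, $\lambda_n=\|w_n\|$, and the *candidates* are the signals $z_n=w_n/\lambda_n$ with $\lambda_n>0$. Running times refer to rational inputs.

**Case A: total noise.** We use the following result of Charikar, Guha, Tardos and Shmoys [15]. Given weighted points in a finite metric space, one can choose $N$ of them as centers, in polynomial time, so that the weighted sum of distances to the nearest center is at most $7$ times the minimum.

*Step 1.* Solve (5).

*Step 2.* Apply that algorithm to the candidates, with weights $\pi_n\lambda_n$ and the $\ell_1$ distance. Call the centers $\hat s_1,\dots,\hat s_N$. If there are fewer than $N$ candidates, take all of them and add arbitrary probability vectors.

*Step 3.* Let $k(n)$ index a center nearest to $z_n$. Set $\hat a_{ik}=\sum_{n:k(n)=k}x_i[n]\lambda_n$.

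**Theorem 2.** *Suppose that (A1) to (A3) hold. Given $X,N,p,\kappa$, the method of Case A runs in polynomial time and achieves*

$$\operatorname{err}\le1200\,\frac{\kappa\epsilon}{p}\min\{\kappa,1/p\}.$$

**Case B: noise per observation.** Here the conditions can be imposed on each row separately. Define the convex cone

$$\mathcal K=\big\{w\ge0:\ \|w-gX\|\le\kappa\epsilon\|w\|\ \text{ for some } g \text{ with }\|g\|\le\kappa\|w\|\big\}$$

and the norm

$$\|v\|_*=\min_{w^+,w^-\in\mathcal K}\Big\{\|w^+\|+\|w^-\|+\tfrac1p\|v-w^++w^-\|\Big\}. \tag{8}$$

Both have linear programming descriptions of polynomial size, because $\|w\|$ is linear for $w\ge0$. Two sources may be only $2p$ apart in $\ell_1$, but in this norm they are almost $2$ apart. Put $\gamma=20\delta$.

*Step 1.* Find $W$ such that

$$w_n\in\mathcal K,\quad \|w_n\|\le1/p\quad\text{for all }n,\qquad \|x_iW-x_i\|_*\le2\epsilon/p\quad\text{for all }i. \tag{9}$$

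*Step 2.* Keep $z_n$ if its $\|\cdot\|_*$-distance from $\operatorname{conv}\{z_m:\|z_m-z_n\|_*>7\gamma\}$ exceeds $2\gamma$. The distance from the empty set is infinite. This is the robust loner test of [6], applied to the candidates in the norm (8).

*Step 3.* Output a maximal set of kept candidates whose pairwise $\|\cdot\|_*$-distances exceed $1$. These form the rows of $\hat S$.

*Step 4.* Let $\hat a_i$ minimize $\|x_i-a\hat S\|_*$ over probability vectors $a$.

**Theorem 3.** *Suppose that (A1), (A2) and (A4) hold, with $\kappa\epsilon/p\le1/1000$. Given $X,p,\kappa,\epsilon$, the method of Case B runs in polynomial time and returns exactly $N$ signals. After relabeling,*

$$\max_j\|\hat s_j-s_j\|\le160\,\frac{\kappa\epsilon}{p},\qquad \max_i\|\hat a_i-a_i\|\le324\,\frac{\kappa\epsilon}{p}.$$

## 5. PERFORMANCE LIMITS AND AN APPLICATION

No numerical experiments are reported. Instead, we compare the methods with all estimators, including those with unlimited computing time.

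**Theorem 4.** *Let $\kappa\ge5$, $0<p\le1/4$ and $\epsilon>0$. Consider any estimator that is given $X,N,p,\kappa,\epsilon$.*

*(a) On some instance satisfying (A1) to (A3), it has $\operatorname{err}\ge\frac1{8400}\min\{1,\rho\}$.*

*(b) On some instance satisfying (A1), (A2) and (A4) with $N=2$, it has $\max_j\|\hat s_j-s_j\|\ge\frac18\min\{1,\delta\}$ under the best relabeling.*

*For randomized estimators, these bounds hold in expectation.*

Table 1 summarizes the results. The instances in part (a) have many sources, and a better rate may hold when $N$ is small. They are built on the dyadic tree, the standard example showing that $L_1$ lacks the Radon–Nikodym property [16].

| Noise model | Error measure | Optimal size-independent order |
|---|---|---|
| Total, (A3) | Mass-weighted error (3) | $\frac{\kappa\epsilon}{p}\min\{\kappa,1/p\}$ |
| Per observation, (A4) | Worst source | $\frac{\kappa\epsilon}{p}$ |

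**Table 1.** Optimal errors for $\kappa\ge5$ and $p\le1/4$, when the listed quantity is at most $1/1000$.

As an application, consider a topic model with $N$ topics $s_j$ on $L$ words, satisfying (A2). Each document independently draws a probability vector $\theta$ from a fixed distribution, and then draws at least two words independently from $\theta S$. Put $\mu=\mathbb E\theta$ and $R=\mathbb E\,\theta^T\theta$. Suppose that $R$ is invertible and

$$\max_k\sum_j\mu_j|(R^{-1})_{jk}|\le\kappa_0.$$

For a Dirichlet distribution whose parameters sum to $\alpha_0$, one has $R^{-1}=(1+\alpha_0)\operatorname{diag}(\mu)^{-1}-\alpha_0J$, where $J$ is the all-ones matrix. Hence $\kappa_0=1+2\alpha_0$ is valid for every $N$.

We use a theorem of Jain and Orlitsky [17]. An $L\times L$ probability matrix of rank at most $N$ can be estimated to entrywise $\ell_1$ error $\epsilon$, in polynomial time and with high probability, from $O(LN\epsilon^{-2}\log^2(N/\epsilon))$ independent draws.

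**Corollary 1.** *In this model, let $N,p,\kappa_0$ be known, let $0<\zeta<1$, and put $\epsilon=\zeta p^3/(1200\kappa_0)$. One can find in polynomial time $N$ topics satisfying $\sum_j\mu_j\min_k\|s_j-\hat s_k\|\le\zeta$:*

*(i) with high probability, from $O(LN\epsilon^{-2}\log^2(N/\epsilon))$ documents;*

*(ii) with probability at least $0.9$, from $\lceil400L^2/\epsilon^2\rceil$ documents, even if an adversary replaces a fraction $\epsilon/4$ of them.*

For fixed $p,\kappa_0,\zeta$, the count in (i) is nearly linear in the number $LN$ of unknowns, and the tolerated fraction in (ii) is a constant. Unlike the guarantees in [4], [18], these place no condition on the probabilities of individual words.

## 6. CONCLUSIONS AND FUTURE WORKS

The extreme point criterion of [1] has a stable form that can be computed by linear programming for any number of sources. Its error under adversarial $\ell_1$ noise is independent of the problem size, and is optimal in the sense of Theorem 4.

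The results do not remove local dominance, and they are informative only when $\epsilon$ is small compared with $p/\kappa$. The constants have not been optimized, and the programs have size quadratic in $L$. Natural next questions are whether the same rates are possible in nearly linear time, and whether they hold without knowledge of $p$ and $\kappa$.

## 7. APPENDIX

In the proofs under (A3), write

$$\bar e[n]=\sum_i|e_i[n]|,\qquad \pi^0=\mu S,\qquad \|Y\|_\mu=\sum_j\mu_j\|y_j\|.$$

Then

$$\|\bar e\|\le\epsilon,\qquad |\pi_n-\pi^0_n|\le\bar e[n],\qquad \|BY\|_\mu\le\kappa\|Y\|. \tag{10}$$

**Proof of Lemma 1.** Write $w=uS+v$ with $\|v\|=\operatorname{dist}(w)$. Since $SF=I$,

$$w-wFS=v-vFS. \tag{11}$$

Now use $\|vFS\|\le\|vF\|\le\|v\|/p$, $p\le1$ and $F\ge0$. ∎

**Proof of Lemma 2.** Let $\nu=\bar eF$, so that $\|\nu\|\le\epsilon/p$. Obtain $F'$ from $F$ by zeroing each column $j$ with $\nu_j>\mu_j$. Put $c_j=\min\{\mu_j,\nu_j\}$ and

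$$W=F'S,\qquad G=F'B,\qquad r=cS+\bar e,\qquad h=cB.$$

Clearly $\|w_n\|\le1/p$. By (10), $\pi F\le\mu+\nu$, and hence $\pi F'\le2\mu$. This gives $\sum_n\pi_n|g_{ni}|\le2\kappa$. Since $W-GX=-F'BE$, it also gives

$$\sum_n\pi_n\|w_n-g_nX\|\le2\|BE\|_\mu\le2\kappa\epsilon.$$

Next, with $Y_{\cdot j}$ denoting column $j$ of $Y$,

$$XW-X=\sum_{j:\,\nu_j\le\mu_j}(EF)_{\cdot j}\,s_j-\sum_{j:\,\nu_j>\mu_j}A_{\cdot j}\,s_j-E.$$

We have $\|(EF)_{\cdot j}\|\le\nu_j$ and $\|A_{\cdot j}\|=\mu_j$. Thus column $n$ of $XW-X$ has norm at most $r[n]$. Also $\|r\|\le\epsilon/p+\epsilon\le2\epsilon/p$.

Finally, $c\le\mu$ implies $|h_i|\le\kappa$ and $\|r-hX\|=\|\bar e-cBE\|\le\epsilon+\kappa\epsilon\le2\kappa\epsilon$. ∎

**Proof of Theorem 1.** By Lemma 2, the optimal $t$ is at most $\epsilon$.

*The rows are near the source cone.* Put $\Theta=WF\ge0$ and $\xi_n=\|w_n-\theta_nS\|$. Since $\operatorname{dist}(w_n)\le\|w_n-g_nX\|+\|g_nE\|$, the constraints on $G$ give $\sum_n\pi_n\operatorname{dist}(w_n)\le4\kappa\epsilon$. By Lemma 1 and (4),

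$$\sum_n\pi_n\xi_n\le8\delta,\qquad \|\theta_n\|\le\min\{1/p^2,\ 1/p+\xi_n\}. \tag{12}$$

*The residual is small in source coordinates.* Likewise, $\operatorname{dist}(r)\le\|r-hX\|+\|hE\|\le3\kappa\epsilon$. Since $r\ge0$, Lemma 1 gives

$$\|rF\|=\|rFS\|\le\|r\|+6\delta\le8\delta.$$

Together with (4) and $F\ge0$, this yields

$$\|(XW-X)F\|\le\|rF\|\le\min\{2\epsilon/p^2,\ 8\delta\}. \tag{13}$$

Call sample $n$ *clean* if $\bar e[n]\le\pi_n$. Obtain $\Theta'$ from $\Theta$ by zeroing the rows of all other samples. Then

$$X\Theta-AS\Theta'=\sum_{n\text{ clean}}E_{\cdot n}\theta_n+\sum_{n\text{ not clean}}X_{\cdot n}\theta_n.$$

By (12),

$$\|X\Theta-AS\Theta'\|\le\sum_n\min\{\bar e[n],\pi_n\}\|\theta_n\|\le\min\{\epsilon/p^2,\ 9\delta\}. \tag{14}$$

We have the identity

$$A(S\Theta'-I)=(AS\Theta'-X\Theta)+(XW-X)F+EF.$$

Multiply it by $B$, and use (10), (13), (14) and $\|EF\|\le\epsilon/p$. This gives

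$$\|S\Theta'-I\|_\mu\le\kappa\min\{4\epsilon/p^2,\ 18\delta\}\le18\rho. \tag{15}$$

*Extremality.* Since $|\lambda_n-\theta_{nj}|\le\|w_n-\theta_{nj}s_j\|$, we have

$$\|w_n-\lambda_ns_j\|\le2\|w_n-\theta_{nj}s_j\|\le2\xi_n+2\sum_{k\ne j}\theta_{nk}.$$

Multiply by $\mu_js_j[n]$, and sum over $j$ and over the clean samples. For those samples $\pi_n^0\le2\pi_n$, so the first term contributes at most $32\delta$ by (12). By (15), the second contributes

$$2\sum_j\mu_j\sum_{k\ne j}(S\Theta')_{jk}\le36\rho.$$

For the remaining samples, $\pi_n^0\le2\bar e[n]$ and $\|w_n-\lambda_ns_j\|\le2/p$. They contribute at most $4\epsilon/p$. Adding the three bounds proves (6).

Finally, $\sum_ns_j[n]\lambda_n=\|s_jW\|$. The left side of (7) is therefore at most

$$\|SW-S\|_\mu\le\kappa\big(\|XW-X\|+\|EW\|+\|E\|\big)\le4\delta.\qquad∎$$

**Proof of Theorem 2.** Any two probability vectors are at distance at most $2$. Exchanging the weights $\pi_n\lambda_n$ and $\pi_n^0\lambda_n$ therefore changes a clustering cost by at most $2\epsilon/p\le2\rho$.

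By (6), using the true sources as centers costs at most $74\rho$. Moving each center to its nearest candidate at most doubles the cost. Step 2 thus has cost at most $7\cdot148\rho=1036\rho$, or $1038\rho$ with the weights $\pi_n^0\lambda_n$.

Define $T_{jk}=\sum_{n:k(n)=k}s_j[n]\lambda_n$. Then $\|\hat A-AT\|\le\epsilon/p\le\rho$. By the triangle inequality and (6),

$$\sum_{j,k}\mu_jT_{jk}\|s_j-\hat s_k\|\le72\rho+1038\rho.$$

Obtain $\Pi$ by normalizing the rows of $T$, replacing zero rows by arbitrary probability vectors. By (7), $\|\Pi-T\|_\mu\le4\rho$. Replacing $T$ by $\Pi$ adds at most $4\rho$ to the first term of (3) and $8\rho$ to the second. Hence $\operatorname{err}\le1123\rho$. ∎

**Proof of Theorem 3.** *Properties of the norm.* From (8), $\|v\|\le\|v\|_*\le\|v\|/p$. Taking $g=b_j$ shows that $s_j\in\mathcal K$.

Every $w\in\mathcal K$ has $\operatorname{dist}(w)\le2\kappa\epsilon\|w\|$. By Lemma 1, $\|wF\|$ then differs from $\|w\|$ by at most $4\delta\|w\|$. These facts, (4) and (8) imply

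$$\|vF\|\le(1+4\delta)\|v\|_*,\qquad \frac{\|u\|}{1+4\delta}\le\|uS\|_*\le\|u\|. \tag{16}$$

For a candidate $z_n$, (11) and (16) give $\|z_n-z_nFS\|_*\le4\delta$. The probability vector $u_n=z_nF/\|z_nF\|$ consequently satisfies

$$\|z_n-u_nS\|_*\le8\delta\le\gamma. \tag{17}$$

*Every source has a nearby candidate.* The matrix $W=FS$ satisfies (9), because $x_iFS-x_i=e_iFS-e_i$. Now let $W$ be any solution. Then $\|vW\|_*\le\|v\|/p$ for all $v$, so

$$s_jW-s_j=b_j(XW-X)-b_jEW+b_jE$$

has $\|\cdot\|_*$-norm at most $4\delta$. By (16), $s_jWF$ is within $5\delta$ of the $j$th unit vector.

The vector $s_jWF$ is a non-negative combination of the $u_n$. Its total mass is at least $1-5\delta$, and its mass outside coordinate $j$ is at most $5\delta$. Some $u_{n_j}$ therefore has mass at most $6\delta$ outside coordinate $j$. By (16) and (17),

$$\|z_{n_j}-s_j\|_*\le8\delta+12\delta=\gamma.$$

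*Selection.* All distances in this part are measured in $\|\cdot\|_*$. Suppose that $z_n$ is farther than $8\gamma$ from every source. Then all the $z_{n_j}$ belong to its test hull in Step 2. By (17), $z_n$ is within $2\gamma$ of that hull, so it is discarded.

Next consider $z_{n_j}$. If $\|z_m-z_{n_j}\|_*>7\gamma$, then $\|u_mS-s_j\|_*>5\gamma$, and so $2(1-u_{mj})>5\gamma$. The last inequality is preserved under convex combinations. By (16) and (17), the distance of $z_{n_j}$ from its test hull exceeds

$$\frac{5\gamma}{1+4\delta}-2\gamma\ge2\gamma.$$

Hence $z_{n_j}$ is kept.

All kept candidates are within $8\gamma=160\delta\le0.16$ of a source. Distinct sources are at least $2/(1+4\delta)>1.9$ apart. Step 3 therefore returns exactly one candidate per source, with the stated error.

*The mixing matrix.* For each probability vector $a$, the vector $x_i-a\hat S$ differs from $(a_i-a)S$ by at most $161\delta$ in $\|\cdot\|_*$. Thus $\|(a_i-\hat a_i)S\|_*\le322\delta$, and (16) gives $\|a_i-\hat a_i\|\le324\delta$. ∎

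**Proof of Theorem 4(a).** We construct two models whose observations are close and whose sources are far apart.

*The tree.* Put $\beta=5/\kappa\le1$ and $q=2p\le1/2$. Take a complete binary tree with an even number $H$ of levels, and let $H\to\infty$ with $\beta$ and $q$ fixed. Give a node $v$ of depth $|v|$ the weight $\omega_v=2^{-|v|}$, so that each level has weight one.

Let $P_{uv}=1/2$ if $v$ is a child of $u$, and $P_{uv}=0$ otherwise. Define

$$Q=(I-(1-\beta)P)^{-1}\ge0,\qquad K=Q(I+P).$$

These matrices commute. The vector $\omega P$ agrees with $\omega$ except at the root, where it is zero. Hence

$$\omega Q\le\omega/\beta,\qquad \omega K\le2\omega/\beta,\qquad (\omega K)_v/\omega_v\to2/\beta\ \text{ as }|v|\to\infty. \tag{18}$$

Use one sample for each leaf, and let $y_v$ be the uniform distribution on the leaves below $v$. Distinct nodes satisfy $\|y_u-y_v\|\ge1$. Add two more samples for each node $v$, with unit vectors $d_v$ and $f_v$.

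*The two models.* In model $\sigma\in\{0,1\}$, call $v$ *main* if $|v|\equiv\sigma\pmod 2$, and *minor* otherwise. Each node gives an unnormalized source

$$\tilde s_v=\begin{cases}y_v+qd_v+q(1-\beta)\sum_uP_{vu}d_u,&v\text{ main},\\ qd_v+q^2f_v,&v\text{ minor}.\end{cases}$$

A main source has norm in $[1,2]$ and is the only active source at $d_v$. A minor source has norm at most $2q$ and is the only active source at $f_v$. After normalization, (A2) holds with mass at least $q/2=p$.

Each node $u$ gives two observations, indexed $u$ and $u'$, both of weight $\omega_u$. Set

$$\tilde a_{uv}=\begin{cases}K_{uv},&v\text{ main},\\(I+P)_{uv},&v\text{ minor},\end{cases}
\qquad
\tilde a_{u'v}=\begin{cases}\beta,&v=u\text{ and }v\text{ minor},\\0,&\text{otherwise}.\end{cases}$$

Finally, let $s_v=\tilde s_v/\|\tilde s_v\|$ and $a_{iv}=\omega_i\tilde a_{iv}\|\tilde s_v\|/Z_\sigma$, with $Z_\sigma$ chosen so that $\|A\|=1$.

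Put $c_v=\sum_i\omega_i\tilde a_{iv}$. Then $c_v\le2\omega_v/\beta$ for main nodes, and $c_v\le3\omega_v$ for minor nodes. By (18), the main sources contribute at least $(1-o(1))H/\beta$ to $Z_\sigma$. The minor sources contribute at most $3H/2$. For large $H$, the main sources therefore have total $\mu$-weight at least $1/3$.

*Conditioning.* Let $\iota_i$ be the unit vector of observation $i$, and define

$$\tilde b_v=\begin{cases}\iota_v-\sum_uP_{vu}\big((1-\beta)\iota_u+\iota_{u'}\big),&v\text{ main},\\ \iota_{v'}/\beta,&v\text{ minor}.\end{cases}$$

The matrix $P$ connects only nodes of opposite parity, and

$$(I-(1-\beta)P)K=I+P,\qquad (I-(1-\beta)P)(I+P)=I+\beta P-(1-\beta)P^2.$$

It follows that $\tilde B\tilde A=I$. The corresponding left inverse of $A$ satisfies $\mu_v|b_{vi}|=c_v|\tilde b_{vi}|/\omega_i$. The sum over $v$ is at most $2/\beta$ for $i=u$, and at most $2/\beta+3/\beta=\kappa$ for $i=u'$. Thus both models meet the conditioning requirement in (A3).

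*The observations are close.* We compare $\tilde A\tilde S$ in the two models, weighting row $i$ by $\omega_i$.

- In row $u$, the entry at $d_v$ is $qK_{uv}$ in both models, since $K=(1-\beta)KP+I+P$.
- Let $\Sigma=\operatorname{diag}((-1)^{|v|})$. The leaf parts differ by $K\Sigma Y=Q\Sigma(I-P)Y$. Only the leaf rows of $(I-P)Y$ are nonzero, so by (18) this contributes at most $1/\beta$.
- The entries at the samples $f_v$ in the rows $u$ contribute at most $2q^2H$.
- The rows $u'$ contribute at most $2q\beta H$.

For nonzero $U$ and $V$, we have

$$\Big\|\frac U{\|U\|}-\frac V{\|V\|}\Big\|\le\frac{2\|U-V\|}{\|U\|}. \tag{19}$$

Hence, for large $H$, the normalized models satisfy

$$\|A^0S^0-A^1S^1\|\le\epsilon_0:=5q\beta(q+\beta)\le350\,\frac p\kappa\max\{p,1/\kappa\}.$$

*The sources are far apart.* Applying (19) to the leaf parts shows that each main source of model 0 is at least $1/4$ from each main source of model 1. It is at least $1/2$ from each minor source, since those have no leaf part.

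Put $\alpha=\min\{1,\epsilon/\epsilon_0\}\ge\min\{1,\rho/350\}$. If $\alpha<1$, multiply both mixing matrices by $\alpha$. Then add a common source of weight $1-\alpha$, supported on a new sample and seen only by a new observation. The assumptions are preserved, and $X=A^0S^0$ is now an admissible input for both models.

Let $\phi(z)$ be the distance from $z$ to the sources of model 1, truncated at $1/4$. The sum $\sum_j\mu_j\phi(s_j)$ is at least $\alpha/12$ in model 0, and is zero in model 1. Since $\phi$ is 1-Lipschitz with values in $[0,1]$, (3) implies

$$\Big|\sum_{i,k}\hat a_{ik}\phi(\hat s_k)-\sum_j\mu_j\phi(s_j)\Big|\le\operatorname{err}.$$

The errors of any estimate in the two models therefore sum to at least $\alpha/12$. One of them is at least $\alpha/24$, as claimed. ∎

**Proof of Theorem 4(b).** For $\tau\in[1/2,1]$, define

$$U_\tau=\frac12\begin{bmatrix}1+\tau&1-\tau\\1-\tau&1+\tau\end{bmatrix},\qquad S^\tau=\big[\,pI,\ (1-p)U_\tau\,\big],\qquad A^\tau=U_{1/(\kappa\tau)},$$

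where $U_{1/(\kappa\tau)}$ is given by the same formula as $U_\tau$. The rows of $(A^\tau)^{-1}$ have norm $\kappa\tau\le\kappa$, and

$$A^\tau S^\tau=\big[\,pU_{1/(\kappa\tau)},\ (1-p)U_{1/\kappa}\,\big].$$

Choose $\tau=1-\frac12\min\{1,\delta\}$. Corresponding rows of $A^\tau S^\tau$ and $A^1S^1$ differ by $p(1-\tau)/(\kappa\tau)\le\epsilon$, so the two models have a common admissible input. Each row of $S^1$ is at least $(1-p)(1-\tau)\ge\frac14\min\{1,\delta\}$ from each row of $S^\tau$. The triangle inequality finishes the proof. ∎

**Proof of Corollary 1.** The joint distribution of the first two words of a document is $S^TRS=AS$, where $A=S^TR$. This matrix $A$ is non-negative and has column sums $\mu$. By (4), $B=R^{-1}F^T$ is a left inverse satisfying (A3) with $\kappa=\kappa_0/p$. Given an estimate of $AS$ with entrywise $\ell_1$ error at most $\epsilon$, Theorem 2 yields

$$\operatorname{err}\le1200\kappa_0\epsilon/p^3=\zeta.$$

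For (i), obtain the estimate from [17].

For (ii), use the empirical distribution. With $m$ uncorrupted documents, its expected error is at most $L/\sqrt m\le\epsilon/20$, by the Cauchy–Schwarz inequality. By Markov's inequality, the error is at most $\epsilon/2$ with probability at least $0.9$. Replacing a fraction $\epsilon/4$ of the documents adds at most $\epsilon/2$. ∎
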